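# Approximating Tukey's Guarantee in Polynomial Time under Halfspace Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

We study outlier-robust location estimation in $\mathbb R^d$ under halfspace symmetry, which requires only that every one-dimensional projection has its median at the center. Let $Q(\varepsilon)$ be the worst bias that an $\varepsilon$-fraction of outliers can cause in a one-dimensional projected median. Tukey's median has error at most $Q(3\varepsilon)$, but known algorithms for it take exponential time. For every fixed $k$ and every $\varepsilon<1/2$, we give an estimator that uses $d^{O(k)}\mathrm{poly}(1/\varepsilon)$ samples and time and satisfies
$$\|\hat\mu-\mu\|\le \tilde O\big(\varepsilon^{-1/(2k)}\big)\,Q(\varepsilon).$$
We assume no moments, density, scale bound or central symmetry. The guarantee holds even when an adversary chooses the distance of every observation from the center. A statistical query lower bound shows that the factor $\varepsilon^{-\Theta(1/k)}$ cannot be avoided in that model.

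## 1 Introduction

The median needs almost no assumptions. If each observation is equally likely to fall on either side of a point $\mu$, an $\varepsilon$-fraction of outliers moves the median no further than the quantiles of order $1/2\pm\varepsilon$. In $\mathbb R^d$ the corresponding hypothesis is *halfspace symmetry*: every closed halfspace containing $\mu$ has probability at least $1/2$. Under it, the median of Tukey (1975) satisfies
$$\|\hat\mu_{\rm Tukey}-\mu\|\le Q(3\varepsilon),\tag{1.1}$$
where $Q(\delta)$ is the largest quantile of order $1/2+\delta$ among centered one-dimensional projections. The bound is dimension-free and adapts to each distribution, but known algorithms for this estimator take time exponential in $d$.

Prasad, Balakrishnan and Ravikumar (2020) asked whether comparable accuracy for symmetric distributions can be reached efficiently. Novikov, Steurer and Tiegel (2023) gave a positive answer for elliptical laws and for laws with independent coordinate signs. This leaves the general question: *how close can a polynomial-time estimator come to (1.1), using only the hypothesis behind (1.1)?*

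Two obstacles arise.

- **Few statistics are unbiased.** Under central symmetry, every bounded odd function of $X-\mu$ has mean zero. Under halfspace symmetry this is guaranteed only for odd functions that are constant along rays. For example, take a standard Gaussian and halve every point on one side of a hyperplane through the origin. The law remains halfspace symmetric, yet its mean moves by a constant.
- **Few observations may be informative.** The value of $Q(\varepsilon)$ can be determined by an $O(\varepsilon)$-fraction of the sample, with all other points arbitrarily far away.

**Table 1.** Guarantees under $\varepsilon$-contamination. Here $\sigma$ is a global scale parameter.

| Estimator | Noise | Error | Time |
|---|---|---|---|
| Tukey median | halfspace symmetric | $Q(3\varepsilon)$ | exponential |
| Coordinatewise median | halfspace symmetric | $\sqrt d\,Q(\varepsilon)$ | polynomial |
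| Novikov et al. | independent coordinate signs | $\tilde O(\varepsilon)\,\sigma$ | polynomial |
| Novikov et al. | elliptical | $O(\sqrt k\,\varepsilon^{1-1/(2k)})\,\sigma$ | $d^{O(k)}\mathrm{poly}(1/\varepsilon)$ |
| **Theorem 8** | **halfspace symmetric** | $\tilde O(\varepsilon^{-1/(2k)})\,Q(\varepsilon)$ | $d^{O(k)}\mathrm{poly}(1/\varepsilon)$ |

Our main result overcomes both.

**Informal Theorem (Approximating Tukey's Guarantee).** *For every $\zeta>0$, a polynomial-time estimator has error $O_\zeta(\varepsilon^{-\zeta})\,Q(\varepsilon)$ on every halfspace symmetric distribution, for every $\varepsilon<1/2$. In time $d^{O(\log(1/\varepsilon))}$ the factor is polylogarithmic in $1/\varepsilon$ (Theorem 8 in Section 5.2).*

If projected densities are bounded below near the center, the error is $O_\zeta(\varepsilon^{1-\zeta})$. If only a $\gamma$-fraction of the observations has this property, with $\gamma\gtrsim\varepsilon$, it is $O_\zeta(\varepsilon^{1-\zeta}/\gamma)$. A moment-matching argument shows that the remaining loss has the right form.

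**Informal Theorem (Computational Barrier).** *A statistical query algorithm whose approximation factor is $\varepsilon^{-o(1)}$ cannot have complexity $f(\varepsilon)\,d^{O(1)}$ for any function $f$ (Proposition 10 in Section 5.3).*

## 2 Related Work

**Depth and directional medians.** Bounds of the form (1.1) come from Donoho and Gasko (1992), Chen and Tyler (2002), and Zhu, Jiao and Steinhardt (2020). Wang, Oliveira and Gouleakis (2026) combine median centering with a local density bound, which they call directional median regularity. They show that directional medians are then stable under truncation, and they obtain error $O(\varepsilon)$ by fitting all of them at once. We use the same stability property but evaluate only polynomially many medians. Computing halfspace depth is NP-hard (Johnson and Preparata, 1978).

**Efficient estimation under moment assumptions.** Efficient high-dimensional robust estimation began with Diakonikolas et al. (2016) and Lai, Rao and Vempala (2016). Error of order $\varepsilon^{1-1/(2k)}$ is attainable when moments have sum-of-squares certificates (Hopkins and Li, 2018; Kothari, Steinhardt and Steurer, 2018). This includes all sub-Gaussian laws (Diakonikolas et al., 2024). Without certificates there are hardness results (Hopkins and Li, 2019), and the recent bounds of Hopkins and Tiegel (2026) depend on the dimension. We impose certificates on scores that we construct, and assume none for the data.

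**Efficient estimation under symmetry.** The closest work is that of Novikov, Steurer and Tiegel (2023), who filter gradients of Huber-type losses. We match their exponent for elliptical laws on the whole halfspace symmetric class, and we replace their global scale by the quantile $Q(\varepsilon)$. On their classes they use fewer samples and lose fewer logarithms. Their result for independent signs is stated in terms of coordinatewise scales and does not follow from ours.

**Techniques.** We borrow dimension halving from Lai, Rao and Vempala (2016), descent along correlated directions from Cherapanamjeri, Flammarion and Bartlett (2019), and Gaussian rounding from Depersin and Lecué (2022). Lemma 4 is a rank-weighted relative of radial isotropic position (Tyler, 1987; Forster, 2002). Lemma 5 can be viewed as a tractable substitute for Gaussian scores defined by optimal transport (Deb, Bhattacharya and Sen, 2021).

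## 3 Notations and Preliminaries

**Notations.** Throughout, $d\ge2$, $0<\varepsilon<1/2$ and $\ell=1+\log(1/\varepsilon)$. We write $\|x\|_M=(x^\top Mx)^{1/2}$, $\Pi_E$ for the orthogonal projection onto $E$, and $[a]_T$ for $a$ clipped to $[-T,T]$. The letter $C$ denotes universal constants. Running times count real arithmetic operations, with symmetric eigendecomposition as a polynomial-cost primitive.

**The Observation Model.** Only the directions of the observations need to be random.

**Assumption 1 (Fair Directions).** The unit vectors $U_1,\dots,U_n$ are independent, and $U_i$ has the same law as $-U_i$. An adversary sees them, chooses radii $r_i\ge0$, and sets $Z_i=r_iU_i$. It then replaces at most $\varepsilon n$ of the points $\mu+Z_i$ arbitrarily. We observe the resulting points $X_1,\dots,X_n$. An index is *good* if its point was not replaced.

We use "halfspace symmetric" for laws with no atom at the center. For such a law, $(X-\mu)/\|X-\mu\|$ has the same distribution as its negative (Rousseeuw and Struyf, 2004). Assumption 1 therefore covers corrupted independent draws from any halfspace symmetric laws with a common center.

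**Definition 2 (Median Radius).** For $\delta<1/2$, let $Q(\delta)$ be the least $t\ge0$ such that
$$\#\{i:\langle Z_i,v\rangle>t\}<(1/2-\delta)n\quad\text{for every unit vector }v.$$
For a law $P$ with center $\mu$, let $Q_P(\delta)=\inf\{t\ge0:\sup_{\|v\|=1}P(\langle X-\mu,v\rangle>t)<1/2-\delta\}$.

**Lemma 3 (Directional Medians).** *Let $v$ be a unit vector and $\hat m_v$ a median of the numbers $\langle X_i,v\rangle$. Then:*

1. $|\hat m_v-\langle\mu,v\rangle|\le Q(\varepsilon)$.
2. *More than $\varepsilon n$ good indices satisfy $|\langle Z_i,v\rangle|\le Q(\varepsilon)$.*

*Proof.* Apply Definition 2 to $v$ and $-v$. Fewer than $n/2$ observed values lie beyond each end of the interval $\langle\mu,v\rangle\pm Q(\varepsilon)$, which gives the first claim. More than $2\varepsilon n$ uncorrupted values lie inside it, which gives the second. ∎

To recover (1.1), take $\varepsilon<1/6$ and $n\ge Cd/\varepsilon^2$. With high probability, $\mu$ has depth at least $1/2-\varepsilon$ in the uncorrupted sample. A deepest point of the observed sample then has uncorrupted depth at least $1/2-3\varepsilon$, so it lies within $Q(3\varepsilon)$ of $\mu$.

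## 4 Scores without Moments or Central Symmetry

By Lemma 3, a guess $u$ can be improved once we know a direction correlated with $\mu-u$. This section develops three tools for finding one. Their proofs are in Appendix A.

### 4.1 Normalizing All Scales at Once

We first remove the radii by dividing each point by a norm. Points close to the guess carry the most information, so they receive larger weights.

**Lemma 4 (Flattening).** *Let $x_1,\dots,x_n\in\mathbb R^d$, let $E$ be a subspace of dimension $m$, and let $1\le N<m$. In polynomial time one can find a trace-one matrix $M$ and an $N$-dimensional subspace $H\subset E$ with the following properties. Put $F=E\cap H^\perp$ and*
$$s_i=\|x_i\|_M,\qquad y_i=\frac{\Pi_Fx_i}{s_i},\qquad \omega_i=\frac1{\max\{\varepsilon n,\ \#\{j:s_j\le2s_i\}\}},$$
*with $y_i=0$ when $s_i=0$. Then*
$$\frac N{2m^2}\Pi_E\preceq M\preceq\frac1N\Pi_E,\qquad\sum_i\omega_i\le\ell,\qquad\sum_i\omega_iy_iy_i^\top\preceq4\ell I.\tag{4.1}$$

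Since $\omega_i\ge1/n$, the last inequality controls the whole sample. It also controls the innermost $\delta$-fraction for every $\delta\ge\varepsilon$. The upper bound on $M$ makes the normalization insensitive to an error in the center.

### 4.2 Light-Tailed Scores That Preserve Translations

A covariance bound limits the influence of outliers only to order $\sqrt\varepsilon$. To do better, we transform the points. For an even convex polynomial $q$, define
$$\psi_q(y)=\arg\min_z\ \tfrac12\|z-y\|^2+q(z).$$
This proximal map is odd, $1$-Lipschitz and monotone. In particular, $t\mapsto\langle\psi_q(y+te),e\rangle$ is nondecreasing for every $e$.

**Lemma 5 (Scores).** *Let $p_i>0$ satisfy $\sum_ip_i\le1$ and $\sum_ip_iy_iy_i^\top\preceq4I$. For $B\ge1$ and an integer $k\ge1$, there is an even convex polynomial $q$ of degree at most $2k$ such that $\psi=\psi_q$ satisfies:*

1. ***Light tails:*** *$\sum_ip_i\langle\psi(y_i),v\rangle^{2k}\le(B^2k)^k$ for every unit $v$.*
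2. ***Translation:*** *$\sum_ip_i\|\psi(y_i)-\psi(y_i-h)-h\|^2\le5\|h\|^2/B^2$ whenever $\|h\|\le1$.*

*The vectors $\psi(y_i)$ can be computed to accuracy $\xi$ in time polynomial in $d^k$, $B$, $1/\min_ip_i$ and $1/\xi$.*

The scores are the projection of the entire sample onto the convex set of certifiably sub-Gaussian samples. This may move every point a long way. Part 2 says that the map nevertheless passes any fixed small shift through almost unchanged.

### 4.3 Cancellation of Signs

Randomness enters only through the next lemma. Consider all functions
$$\phi(\theta)=\big\langle\psi_q(K\theta/\|\theta\|_M),v\big\rangle,\tag{4.2}$$
where $K$ is a matrix, $M\succeq0$, $v\in\mathbb R^d$, and $q$ is even and convex of degree at most $2k$. Set $\phi(\theta)=0$ when $\|\theta\|_M=0$.

**Lemma 6 (Cancellation).** *Suppose that*
$$n\ge C\varepsilon^{-2}\big(d^{Ck}\ell+\log(1/\alpha)\big).\tag{4.3}$$
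*With probability at least $1-\alpha$, for all $\phi$ as in (4.2) and all $b,T\ge0$,*
$$\big|\#\{i:\phi(U_i)>b\}-\#\{i:\phi(U_i)<-b\}\big|\le\varepsilon n,\qquad\Big|\frac1n\sum_i[\phi(U_i)]_T\Big|\le\varepsilon T.$$

This event depends only on the $U_i$, so it covers all radii and outliers simultaneously.

## 5 Approximating Tukey's Guarantee

### 5.1 A Short List of Directions

Fix an integer $1\le k\le\ell$. We use the following parameters, whose constants are not optimized:
$$T=20\ell\sqrt k\,\varepsilon^{-1/(2k)},\qquad\eta=\frac1{30000\,\ell T},\qquad\beta=\frac1{10\sqrt\ell},\qquad\rho=\frac{\eta\beta^2}{12},$$
$$N_1=\lceil(\eta\beta)^{-2}\rceil,\qquad N_0=\lceil64\ell/\varepsilon\rceil N_1,\qquad J=\lceil2d/\varepsilon\rceil,\qquad\mathcal R=\{2^{-j/J}:0\le j<J\}.$$

**Procedure Directions$(u)$.** Set $x_i=X_i-u$ and $E=\mathbb R^d$. While $m=\dim E$ exceeds $2N_1$:

1. Apply Lemma 4 with $N=\min\{N_0,\lceil m/2\rceil\}$.
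2. Apply Lemma 5 inside $F$, with $B=10\sqrt\ell$, to the points $Ry_i$ for $i\le n$ and $R\in\mathcal R$, with weights $\omega_i/(\ell J)$.
3. Compute a vector in $F$ within distance $\varepsilon$ of the *unweighted* mean $\bar\psi=\frac1{nJ}\sum_{i,R}\psi(Ry_i)$.
4. Add this vector and $y_1,\dots,y_n$ to the list, normalized and omitting zeros. Set $E\leftarrow H$.

Finally, add an orthonormal basis of the remaining $E$.

**Proposition 7 (Correlated Direction).** *On the event of Lemma 6, for every $u$ with $\|\mu-u\|>4Q(\varepsilon)/\rho$, the list contains a unit vector $v$ with $|\langle v,\mu-u\rangle|\ge\rho\|\mu-u\|$.*

The proof is in Appendix B. Each good $y_i$ is a slightly rescaled sign-symmetric vector plus a shift toward $\mu$, and the size of the shift varies with $i$. Averaging over $\mathcal R$ suppresses the rescaling, and Lemma 6 cancels the symmetric part. The weights ensure that the shifts survive at every scale.

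### 5.2 Achievable Error

The estimator starts at the coordinatewise median and repeats the following step $\lceil6\rho^{-2}\log d\rceil$ times. Choose $v$ in Directions$(u)$ to maximize $|\hat m_v-\langle u,v\rangle|$, and set
$$u\leftarrow u+(\hat m_v-\langle u,v\rangle)\,v.$$
The output $\hat\mu$ is the last iterate.

**Theorem 8 (Main Result).** *Let $0<\varepsilon<1/2$ and $1\le k\le\ell$. Under Assumption 1 and (4.3), the estimator runs in time $n^{O(1)}$ and, with probability at least $1-\alpha$,*
$$\|\hat\mu-\mu\|\le\Lambda\,Q(\varepsilon),\qquad\Lambda=\frac5\rho=C\sqrt k\,\ell^3\,\varepsilon^{-1/(2k)}.$$

*Proof.* Work on the event of Lemma 6, and write $\Delta=\mu-u$ and $Q=Q(\varepsilon)$. By Lemma 3, the error $\Delta'$ after a step satisfies
$$\|\Delta'\|^2\le\|\Delta\|^2-\langle\Delta,v\rangle^2+Q^2.$$
If $\|\Delta\|>4Q/\rho$, then Proposition 7 and Lemma 3 show that the chosen $v$ has $|\langle\Delta,v\rangle|\ge\rho\|\Delta\|-2Q\ge\rho\|\Delta\|/2$. Hence $\|\Delta'\|^2\le(1-3\rho^2/16)\|\Delta\|^2$. Otherwise $\|\Delta'\|\le5Q/\rho$.

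The iterates therefore never leave the ball of radius $5Q/\rho$ around $\mu$ once they enter it. The initial error is at most $\sqrt d\,Q$, so they enter it within the prescribed number of steps. All parameters are polynomially bounded in $n$, which gives the running time. ∎

**Corollary 9 (Independent Observations).** *Draw independent points from laws $P_1,\dots,P_n$ that are halfspace symmetric about $\mu$, and let $\bar P$ be their average. Let an adversary move every point any distance along the segment joining it to $\mu$, and then corrupt an $\varepsilon$-fraction, where $\varepsilon<1/4$. Under (4.3), with probability at least $1-2\alpha$,*
$$\|\hat\mu-\mu\|\le\Lambda\,Q_{\bar P}(2\varepsilon).$$
*Suppose also that for at least $\gamma n$ of the laws, every centered projection has density at least $c$ on $[-r,r]$, and that $2\varepsilon<\gamma cr$. Then the error is at most $2\Lambda\varepsilon/(\gamma c)$.*

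*Proof.* The VC inequality for halfspaces gives $Q(\varepsilon)\le Q_{\bar P}(2\varepsilon)$ with probability at least $1-\alpha$. Moving points toward $\mu$ cannot increase $Q$. For the last claim, $\bar P(\langle X-\mu,v\rangle>t)\le1/2-\gamma ct$ for $0\le t\le r$. ∎

**Discussion of the Rate.** The benchmark $Q(\varepsilon)$ is the error bound for a single median in the least favorable direction. Theorem 8 says that passing to $d$ dimensions in polynomial time costs only an arbitrarily small power of $1/\varepsilon$, on every instance. Taking $k=\lfloor\ell\rfloor$ gives $\Lambda=O(\ell^{7/2})$. The estimator receives only $\varepsilon$, $k$ and the data. In particular, it does not know $c$, $r$ or $\gamma$.

### 5.3 A Computational Barrier

A statistical query (SQ) algorithm submits functions $\mathbb R^d\to[-1,1]$ and receives their expectations up to an additive tolerance. The hidden-direction method of Diakonikolas, Kane and Stewart (2017) gives the following complement to Theorem 8, proved in Appendix C.

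**Proposition 10 (SQ Lower Bound).** *There is a universal $c>0$ with the following property. Fix $k\ge1$ and $\varepsilon\le\min\{c,16^{-k}\}$, and let $d$ be sufficiently large. Suppose that an SQ algorithm, given access to any mixture $(1-\varepsilon)P+\varepsilon P'$ with $P$ halfspace symmetric, has error at most*
$$c\,k^{-1/2}\varepsilon^{-1/(2k)}\,Q_P(2\varepsilon)$$
*with probability $2/3$. Then it makes $\exp(\Omega(\sqrt d))$ queries or uses tolerance below $d^{-k/4}$.*

## 6 Conclusion and Open Directions

Halfspace symmetry alone suffices to approximate Tukey's error bound efficiently. Time $d^{O(k)}\mathrm{poly}(1/\varepsilon)$ gives the factor $\tilde O(\varepsilon^{-1/(2k)})$, and improving that exponent requires SQ complexity $d^{\Omega(k)}$.

Our bounds leave logarithmic gaps and do not determine the constant in the exponent of $d$. The lower bound applies only to SQ algorithms. Tukey's median is also affine equivariant and accurate in every norm, whereas we control Euclidean error. We do not know whether a point of depth close to $1/2$ can be found efficiently in this model.

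## References

- Z. Chen and D. Tyler (2002). The influence function and maximum bias of Tukey's median. *Ann. Statist.*
- Y. Cherapanamjeri, N. Flammarion and P. Bartlett (2019). Fast mean estimation with sub-Gaussian rates. *COLT.*
- R. Curto and L. Fialkow (1991). Recursiveness, positivity, and truncated moment problems. *Houston J. Math.*
- N. Deb, B. Bhattacharya and B. Sen (2021). Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv preprint.
- J. Depersin and G. Lecué (2022). Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Ann. Statist.*
- I. Diakonikolas, S. Hopkins, A. Pensia and S. Tiegel (2024). SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv:2410.21194.
- I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart (2016). Robust estimators in high dimensions without the computational intractability. *FOCS.*
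- I. Diakonikolas, D. Kane and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS.*
- D. Donoho and M. Gasko (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *Ann. Statist.*
- J. Forster (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS.*
- P. Goldberg and M. Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning.*
- M. Grötschel, L. Lovász and A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization.* Springer.
- S. Hopkins and J. Li (2018). Mixture models, robustness, and sum of squares proofs. *STOC.*
- S. Hopkins and J. Li (2019). How hard is robust mean estimation? *COLT.*
- S. Hopkins and S. Tiegel (2026). Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications. arXiv:2605.25303.
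- D. Johnson and F. Preparata (1978). The densest hemisphere problem. *Theoret. Comput. Sci.*
- P. Kothari, J. Steinhardt and D. Steurer (2018). Robust moment estimation and improved clustering via sum of squares. *STOC.*
- K. Lai, A. Rao and S. Vempala (2016). Agnostic estimation of mean and covariance. *FOCS.*
- G. Novikov, D. Steurer and S. Tiegel (2023). Robust mean estimation without moments for symmetric distributions. arXiv:2302.10844.
- A. Prasad, S. Balakrishnan and P. Ravikumar (2020). A robust univariate mean estimator is all you need. *AISTATS.*
- J. Renegar (1992). On the computational complexity and geometry of the first-order theory of the reals, I–III. *J. Symbolic Comput.*
- P. Rousseeuw and A. Struyf (2004). Characterizing angular symmetry and regression symmetry. *J. Statist. Plann. Inference.*
- J. Tukey (1975). Mathematics and the picturing of data. *Proc. ICM.*
- D. Tyler (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*
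- Y. Wang, R. I. Oliveira and T. Gouleakis (2026). Mean testing under truncation beyond Gaussian. arXiv preprint.
- B. Zhu, J. Jiao and J. Steinhardt (2020). When does the Tukey median work? arXiv:2001.07805.

## Appendix A. Deferred Proofs in Section 4

### A.1 Proof of Lemma 4

Let $w_j=1/\max\{\varepsilon n,j\}$. The point with the $j$-th smallest $s_i$ has $\omega_i\le w_j$. Hence
$$\sum_i\omega_i\le\sum_{j=1}^nw_j\le\int_0^n\frac{dx}{\max\{\varepsilon n,x\}}=\ell.$$

Start from $S_0=\Pi_E$. At step $j$, put $M=S_j/\operatorname{tr}S_j$, compute $s_i$ and $\omega_i$, and form
$$\Sigma=\sum_{i:s_i>0}\omega_i\,\frac{\Pi_Ex_ix_i^\top\Pi_E}{s_i^2}.$$
Let $H\subset E$ be spanned by its top $N$ eigenvectors. If the $N$-th eigenvalue is at most $4\ell$, stop; the last inequality in (4.1) then holds. Otherwise set $S_{j+1}=S_j+\Pi_H$. We always have
$$\operatorname{tr}S_j=m+jN,\qquad\Pi_E\preceq S_j\preceq(1+j)\Pi_E.$$

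To bound the number of steps, consider the $n'$ indices with $\Pi_Ex_i\ne0$ and define
$$\Phi(S)=\min_\sigma\sum_iw_{\sigma(i)}\log(x_i^\top Sx_i),$$
where $\sigma$ ranges over bijections onto $\{1,\dots,n'\}$. The minimum is attained by sorting the values in increasing order.

Write $a_i=x_i^\top S_jx_i$ and $a_i'=a_i+\|\Pi_Hx_i\|^2\in[a_i,2a_i]$. Let $\sigma$ sort the $a_i'$. If $a'_{i'}\le a'_i$, then $s_{i'}\le2s_i$, so $w_{\sigma(i)}\ge\omega_i$. Using $\log(1+x)\ge x/2$ on $[0,1]$,
$$\Phi(S_{j+1})-\Phi(S_j)\ge\sum_iw_{\sigma(i)}\log\frac{a_i'}{a_i}\ge\frac{\operatorname{tr}(\Pi_H\Sigma)}{2\operatorname{tr}S_j}\ge\frac{2\ell N}{m+jN}.$$
After $L$ updates,
$$2\ell\log(1+LN/m)\le\Phi(S_L)-\Phi(S_0)\le\ell\log(1+L),$$
so $L\le m^2/N^2$. Thus $\operatorname{tr}S_L\le2m^2/N$, which gives the lower bound on $M$. The upper bound follows from $(1+L)/(m+LN)\le1/N$. ∎

### A.2 Proof of Lemma 5

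For forms in the variable $v$, write $f\preceq g$ if $g-f$ is a sum of squares. Let $c_j=(2j-1)!!\,B^{2j}$. Let $\mathcal K$ be the set of tuples $(z_i)$ with
$$\sum_ip_i\langle z_i,v\rangle^{2j}\preceq c_j\|v\|^{2j},\qquad j=1,\dots,k.\tag{A.1}$$
The same relation holds for $j=0$ with $c_0=1$. Nonnegative binary forms are sums of squares, so $z\mapsto\langle z,v\rangle^{2j}$ is convex with respect to $\preceq$. Hence $\mathcal K$ is convex. Let $(z_i)$ minimize $\frac12\sum_ip_i\|z_i-y_i\|^2$ over $\mathcal K$.

**Duality.** The form $\|v\|^{2j}$ has a positive definite Gram matrix, so the zero tuple satisfies Slater's condition. There are therefore Lagrange multipliers $L_j$, which are linear functionals on forms of degree $2j$ and are nonnegative on squares. Put
$$q(z)=\sum_{j=1}^kL_j(\langle z,v\rangle^{2j}).$$
This polynomial is even and convex. The optimality conditions are
$$z_i=\psi_q(y_i),\qquad y_i=z_i+\nabla q(z_i),\qquad\sum_ip_iq(z_i)=\sum_jc_jL_j(\|v\|^{2j}).\tag{A.2}$$
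Part 1 follows from (A.1) and $(2k-1)!!\le k^k$.

**A perturbation that preserves the constraints.** Let $0<\|h\|\le1$, and put
$$e=h/\|h\|,\qquad\vartheta=1-\sqrt{1-\|h\|^2/B^2}\le\|h\|^2/B^2,\qquad A=I-\vartheta ee^\top.$$
Then $B^2\|Av\|^2+\langle h,v\rangle^2=B^2\|v\|^2$. We also have the identity
$$\binom{2j}{2a}(2j-2a-1)!!\,(2a-1)!!=\binom ja(2j-1)!!.$$
Substituting $Av$ for $v$ in (A.1) now gives
$$\begin{aligned}\frac12\sum_\pm\sum_ip_i\langle Az_i\pm h,v\rangle^{2j}&=\sum_{a=0}^j\binom{2j}{2a}\langle h,v\rangle^{2a}\sum_ip_i\langle z_i,Av\rangle^{2j-2a}\\&\preceq(2j-1)!!\,\big(\langle h,v\rangle^2+B^2\|Av\|^2\big)^j=c_j\|v\|^{2j}.\end{aligned}$$
Apply $L_j$, sum over $j$, and use (A.2):
$$\frac12\sum_\pm\sum_ip_i\,q(Az_i\pm h)\le\sum_ip_i\,q(z_i).$$
Let $\mathsf D(w,z)=q(w)-q(z)-\langle\nabla q(z),w-z\rangle\ge0$. Since $\nabla q(z_i)=y_i-z_i$,
$$\frac12\sum_\pm\sum_ip_i\,\mathsf D(Az_i\pm h,z_i)\le\vartheta\sum_ip_i\langle y_i-z_i,e\rangle\langle z_i,e\rangle\le\frac\vartheta4\sum_ip_i\langle y_i,e\rangle^2\le\vartheta.\tag{A.3}$$

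**Translation.** Up to an additive constant, the function of $w$ minimized by $\psi(y_i-h)$ equals $\frac12\|w-z_i+h\|^2+\mathsf D(w,z_i)$. Comparing with $w=Az_i-h$ gives
$$\|\psi(y_i-h)-z_i+h\|^2\le\vartheta^2\langle z_i,e\rangle^2+2\,\mathsf D(Az_i-h,z_i).$$
By (A.1) and (A.3), the weighted sum of the right side is at most $\vartheta^2B^2+4\vartheta\le5\vartheta$. This proves Part 2.

**Computation.** The set $\mathcal K$ contains the Euclidean ball of radius $B$ and lies in the ball of radius $B(d/\min_ip_i)^{1/2}$. Its gauge is $\max_j(\lambda_j/c_j)^{1/(2j)}$, where $\lambda_j$ is the least constant that can replace $c_j$ in (A.1). Each $\lambda_j$ is the value of a semidefinite program of size $d^{O(k)}$ over moment matrices of trace at most one. Thus $\mathcal K$ has a polynomial-time weak membership oracle.

Convex functions can be minimized to any accuracy over such a body in polynomial time (Grötschel, Lovász and Schrijver, 1988, Section 4.3). The objective is $(\min_ip_i)$-strongly convex, so this also approximates the minimizer. The polynomial $q$ is never computed. ∎

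### A.3 Proof of Lemma 6

For $b\ge0$, the condition $\phi(\theta)>b$ is equivalent to
$$\exists z,s:\quad s>0,\quad s^2=\theta^\top M\theta,\quad s\,(z+\nabla q(z))=K\theta,\quad\langle z,v\rangle>b.$$
These are $d+3$ polynomial conditions of degree $O(k)$. They involve $d+1$ quantified variables and $p=d^{O(k)}$ free variables, counting the parameters.

By Renegar (1992), this formula has a quantifier-free equivalent with $(dk)^{O(dp)}$ atoms of degree $(dk)^{O(d)}$. A family defined by $a$ atoms of degree at most $a'$ with at most $p$ real parameters has VC dimension $O(p\log(2aa'))$ (Goldberg and Jerrum, 1995). Hence the sets $S=\{\phi>b\}$ have VC dimension $V=d^{O(k)}$.

We may write $U_i=\sigma_i\theta_i$, where the $\sigma_i$ are independent fair signs, independent of $(\theta_i)$. Condition on $(\theta_i)$. Since $\phi$ is odd, the difference of counts equals
$$\sum_i\sigma_i\big(\mathbf 1_S(\theta_i)-\mathbf 1_S(-\theta_i)\big).$$
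By Sauer's lemma and Hoeffding's inequality, the probability that this exceeds $\varepsilon n$ in absolute value for some $S$ is at most $2(2n+1)^V\exp(-n\varepsilon^2/2)\le\alpha$. Integrating over $b\in[0,T]$ gives the second claim. ∎

## Appendix B. Proof of Proposition 7

Write $\Delta=\mu-u$, so that $x_i=Z_i+\Delta$ for good $i$.

**Step 0: Choosing a round.** The spaces $F$ from the successive rounds, together with the final $E$, split $\mathbb R^d$ into at most $\log_2N_0+3$ orthogonal pieces. Since $k\le\ell$, we have $N_0\le2^{53}\ell^7\varepsilon^{-2}$, so there are at most $100\ell=\beta^{-2}$ pieces. The projection of $\Delta$ onto one of them therefore has norm at least $\beta\|\Delta\|$.

If this piece is the final $E$, its dimension is at most $4(\eta\beta)^{-2}$, and one of its basis vectors proves the claim. Otherwise fix the corresponding round and put
$$D=\|\Pi_F\Delta\|\ge\beta\|\Delta\|,\qquad e=\Pi_F\Delta/D,\qquad\kappa=\frac1{\beta\sqrt N}.$$
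It suffices to find a listed vector $v\in F$ with $\langle v,e\rangle\ge\eta\beta/12$. From $N\ge N_1$, (4.1) and the hypothesis on $u$,
$$\kappa\le\eta,\qquad\|\Delta\|_M\le\kappa D,\qquad Q(\varepsilon)\le\eta D.\tag{B.1}$$

Define
$$t_i=D/s_i\in(0,\infty],\qquad\pi(t)=\frac1n\#\{i:t_i\ge t\},\qquad g=\frac1n\sum_i\min\{1,t_i\}=\int_0^1\pi(t)\,dt.$$
The definition of the weights gives
$$t_i\ge t\quad\Longrightarrow\quad n\omega_i\ge\frac1{\varepsilon+\pi(t/2)}.\tag{B.2}$$

**Step 1: The total shift is large.** We claim that
$$g\ge499\,T\varepsilon.\tag{B.3}$$
Put $\tau=\eta D$ and $\nu_i=\|Z_i\|_{M+ee^\top}$, and let $G\sim\mathcal N(0,M+ee^\top)$. By Markov's inequality, $\|G\|\le2$ with probability at least $1/2$. On that event, Lemma 3 and (B.1) give more than $\varepsilon n$ good indices with $|\langle Z_i,G\rangle|\le2\tau$. On the other hand,
$$\mathbb P(|\langle Z_i,G\rangle|\le2\tau)\le\min\{1,2\tau/\nu_i\}\le\frac{3\tau}{\nu_i+\tau}.$$
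Consequently,
$$\frac1n\sum_{i\text{ good}}\frac D{\nu_i+\tau}\ge\frac\varepsilon{6\eta}=5000\,\ell T\varepsilon.\tag{B.4}$$

For good $i$ we have $s_i\le\nu_i+\tau$, so the $i$-th summand is at most $t_i$. We split the sum into two parts.

- If $\nu_i+\tau>D/2$, the summand is at most $2\min\{1,t_i\}$. These indices contribute at most $2g$.
- If $\nu_i+\tau\le D/2$, then $t_i\ge2$ and $\langle x_i,e\rangle\ge D-\nu_i\ge D/2$. Hence $s_i>0$ and $\langle y_i,e\rangle\ge t_i/2\ge1$, so the summand is at most $2\langle y_i,e\rangle^2$. By (B.2) with $t=2$, the bound $\pi(1)\le g$, and (4.1), these indices contribute at most $8\ell(\varepsilon+g)$.

The left side of (B.4) is thus at most $10\ell(\varepsilon+g)$, which proves (B.3).

**Step 2: Most normalizations are accurate.** Let
$$Y=\frac\eta{4\kappa},\qquad\mathcal A=\{i:\langle y_i,e\rangle>Y\}.$$
If $N=N_0$, then $Y^2\ge4\ell/\varepsilon$, and (4.1) gives $|\mathcal A|\le\varepsilon n$. If $N\ne N_0$, then $N\ge m/2$, and (4.1) gives $\|y_i\|\le\sqrt{8N}$. In that case any $i\in\mathcal A$ has $\langle y_i,e\rangle/\|y_i\|\ge\eta\beta/12$, which finishes the proof. We may therefore assume $|\mathcal A|\le\varepsilon n$.

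For every $i$, put $W_i=\Pi_FU_i/\|U_i\|_M$, or $W_i=0$ if the denominator vanishes. Then $\Pi_FZ_i=\|Z_i\|_MW_i$ and $\|W_i\|\le2d$. Let
$$\mathcal I=\{i\text{ good}:\kappa t_i\le\eta\}.$$
We show that $|\mathcal I^c|\le5\varepsilon n$.

If $i$ is good and $\langle W_i,e\rangle>Y$, then, because $Y\kappa<1$,
$$\langle x_i,e\rangle\ge Y\|Z_i\|_M+D>Y(\|Z_i\|_M+\kappa D)\ge Ys_i.$$
So $i\in\mathcal A$, and at most $2\varepsilon n$ indices have $\langle W_i,e\rangle>Y$. By Lemma 6 with $q=0$, at most $3\varepsilon n$ indices have $\langle W_i,e\rangle<-Y$.

Now let $i$ be good and outside $\mathcal A\cup\mathcal I$. Then $s_i<\kappa D/\eta=D/(4Y)$, so
$$\langle Z_i,e\rangle\le Ys_i-D\le-\frac{3D}4,\qquad\|Z_i\|_M\le s_i+\kappa D\le\frac D{2Y}.$$
Hence $\langle W_i,e\rangle<-Y$, and there are at most $3\varepsilon n$ such indices. Adding $\mathcal A$ and the corrupted indices gives $|\mathcal I^c|\le5\varepsilon n$.

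For $i\in\mathcal I$, put $\lambda_i=\|Z_i\|_M/s_i$. By (B.1),
$$y_i=\lambda_iW_i+t_ie,\qquad|\lambda_i-1|\le\kappa t_i\le\eta\min\{1,t_i\}.\tag{B.5}$$

**Step 3: Isolating the shifts.** For a unit vector $v\in F$, define
$$f_v(y)=\frac1J\sum_{R\in\mathcal R}\big[\langle\psi(Ry),v\rangle\big]_T.$$
This function is $1$-Lipschitz and bounded by $T$. Since $\omega_i\ge1/n$, Lemma 5 gives
$$\frac1{nJ}\sum_{i,R}\langle\psi(Ry_i),v\rangle^{2k}\le\ell\,(100\ell k)^k\le\varepsilon\,(T/2)^{2k}.\tag{B.6}$$
We bound four sources of error.

- *Clipping.* Since $|a-[a]_T|\le T(a/T)^{2k}$, (B.6) gives $\big|\langle\bar\psi,v\rangle-\frac1n\sum_if_v(y_i)\big|\le T\varepsilon$.
- *Signs.* Apply Lemma 6 for each $R$, with $K=R\,\Pi_F$ and the polynomial $q\circ\Pi_F$. This gives $\big|\frac1n\sum_if_v(W_i)\big|\le T\varepsilon$.
- *Exceptional indices.* By Step 2, $\frac1n\sum_{i\notin\mathcal I}|f_v(y_i)-f_v(W_i)|\le10T\varepsilon$.
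- *Rescaling.* If $|\lambda-1|\le1/2$, write $\lambda=2^{a/J}\lambda'$ with $a$ an integer, $|a|/J\le2|\lambda-1|$ and $|\lambda'-1|\le1/J$. Multiplying the argument by $2^{a/J}$ replaces only $|a|$ terms of the sum defining $f_v$. Hence $|f_v(\lambda y)-f_v(y)|\le4T|\lambda-1|+\|y\|/J$. By (B.5), $\frac1n\sum_{i\in\mathcal I}|f_v(\lambda_iW_i)-f_v(W_i)|\le4T\eta g+\varepsilon$.

Since $\lambda_iW_i=y_i-t_ie$, these bounds combine to give
$$\Big|\langle\bar\psi,v\rangle-\frac1n\sum_{i\in\mathcal I}\big(f_v(y_i)-f_v(y_i-t_ie)\big)\Big|\le\frac g{100}+13T\varepsilon.\tag{B.7}$$
Each summand has absolute value at most $\min\{2T,t_i\}$. Thus
$$\|\bar\psi\|\le2Tg+\frac g{100}+13T\varepsilon.\tag{B.8}$$

**Step 4: The shifts survive along $e$.** For $i\in\mathcal I$ and $R\in\mathcal R$, let
$$\Gamma_{i,R}=\big[\langle\psi(Ry_i),e\rangle\big]_T-\big[\langle\psi(Ry_i-Rt_ie),e\rangle\big]_T.$$
Monotonicity gives $\Gamma_{i,R}\ge0$. Fix $t\in(0,1]$ and put $h=te/2$. Among the pairs $(i,R)$ with $t_i\ge t$, discard the following, where fractions refer to all $nJ$ pairs.

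- Pairs with $i\notin\mathcal I$. Their fraction is at most $5\varepsilon$.
- Pairs with $|\langle\psi(Ry_i),e\rangle|>T/2$. By (B.6), their fraction is at most $\varepsilon$.
- Pairs with $\|\psi(Ry_i)-\psi(Ry_i-h)-h\|>t/4$. By Lemma 5 and Markov's inequality, their weights $\omega_i/(\ell J)$ sum to at most $20/B^2=1/(5\ell)$. By (B.2), their fraction is at most $(\varepsilon+\pi(t/2))/5$.

Every remaining pair has $Rt_i\ge t/2$, so monotonicity gives $\Gamma_{i,R}\ge t/4$. Integrate over $t$ and use $\int_0^1\pi(t/2)\,dt\le2g$:
$$\frac1{nJ}\sum_{i\in\mathcal I,\,R}\Gamma_{i,R}\ge\frac14\int_0^1\Big(\pi(t)-\frac{\pi(t/2)}5-7\varepsilon\Big)dt\ge\frac{3g}{20}-2\varepsilon.$$
By (B.7) with $v=e$, we obtain $\langle\bar\psi,e\rangle\ge0.14\,g-15T\varepsilon$.

By (B.3) and (B.8), every vector within $\varepsilon$ of $\bar\psi$ has inner product at least $g/10$ with $e$ and norm at most $3Tg$. The listed unit vector therefore satisfies $\langle v,e\rangle\ge1/(30T)\ge\eta\beta/12$. ∎

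## Appendix C. Proof of Proposition 10

Let $G$ be a standard normal variable with law $\mathsf N$. Put
$$L=\tfrac14\sqrt k\,\varepsilon^{-1/(2k)}\ge\sqrt k,\qquad a=\frac{\varepsilon L}{3k}=\frac{\varepsilon^{1-1/(2k)}}{12\sqrt k}.$$

**Odd moments.** Bernstein's derivative inequality gives $|p(a)|\le\varepsilon\sup_{[-L,L]}|p|$ for every odd polynomial $p$ of degree below $2k$. By the Hahn–Banach and Riesz theorems, some signed measure $\nu$ on $[-L,L]$ of total variation at most $\varepsilon$ satisfies $\int p\,d\nu=p(a)$ for all such $p$. We may take $\nu$ odd. Then $\nu*\mathsf N$ has the same odd moments as $G+a$ up to degree $2k$.

**Even moments.** Define
$$\mathcal L(p)=\tfrac12\mathbb E\big[p(G+a)+p(G-a)\big]-\int p\,d(|\nu|*\mathsf N).$$
Let $\deg p\le k$ and $\mathbb Ep(G)^2=1$. The Hermite expansion gives $\mathbb Ep^{(j)}(G)^2\le j!\binom kj$. By Taylor's formula and Cauchy–Schwarz, for $|t|\le L$,
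$$\mathbb Ep(G+t)^2\le2^k\sum_{j\le k}\frac{L^{2j}}{j!}\le\Big(\frac{2\mathrm eL^2}k\Big)^k=\frac{(\mathrm e/8)^k}\varepsilon.$$
Hence $\mathcal L(p^2)\ge\exp(-a^2/2)-\mathrm e/8>0$.

A functional that is positive on nonzero squares of degree at most $2k$ is represented, up to that degree, by a finitely supported positive measure (Curto and Fialkow, 1991). Call this measure $\sigma$. Since $\mathcal L$ vanishes on odd polynomials, we may take $\sigma$ symmetric. Its mass is at least $1-\varepsilon$. The probability measure $\sigma+(|\nu|+\nu)*\mathsf N$ matches the first $2k$ moments of $G+a$.

**The hard family.** Draw $\xi$ from this measure, independently of $G$, and let $A$ be the law of $(\xi-a+G)/\sqrt2$. It matches $2k$ moments of $\mathsf N$, and $\chi^2:=\chi^2(A,\mathsf N)$ is finite.

Let $\tilde P_v$ be the product of $A$ along a unit vector $v$ and the standard Gaussian on $v^\perp$. Then $\tilde P_v=(1-\varepsilon)P_v+\varepsilon P_v'$, where $P_v$ comes from the normalized $\sigma$ and is symmetric about $-av/\sqrt2$. Each centered projection of $P_v$ is a Gaussian of variance in $[1/2,1]$ plus an independent variable of second moment at most $2$. Its density on $[-1,1]$ is therefore bounded below by a universal constant, so $Q_{P_v}(2\varepsilon)\le C\varepsilon$.

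**Queries.** Choose $\exp(\Omega(\sqrt d))$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value. Let $h_v$ be the density of $\tilde P_v$ with respect to $\mathcal N(0,I)$, minus one. Put $\tau=d^{-k/4}$. In $L^2(\mathcal N(0,I))$, the Hermite expansion gives $\|h_v\|^2=\chi^2$ and
$$|\langle h_v,h_w\rangle|\le\chi^2|\langle v,w\rangle|^{2k+1}\le\tau^2/2$$
for distinct $v,w$ and large $d$.

If a query $\varphi$ has $\langle\varphi,h_v\rangle>\tau$ for $s$ of these vectors, then Cauchy–Schwarz gives $s^2\tau^2\le s\chi^2+s^2\tau^2/2$. So $s\le2\chi^2/\tau^2$, and the same holds for $-\varphi$.

Suppose the algorithm makes at most $\exp(c'\sqrt d)$ queries, all of tolerance at least $\tau$, for a small constant $c'$. Then the expectations under $\mathcal N(0,I)$ are valid answers for all but an $o(1)$-fraction of the vectors $v$. The centers are at least $a/\sqrt2$ apart, so the resulting output is within $a/3$ of at most one of them. For small enough $c$, the claimed error bound is below $a/3$, a contradiction. ∎
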